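# What a Batch Is Worth: Two-Sided Bounds for Randomized Block Krylov Methods on Every Symmetric Linear System

Claude

*Autonomous unpublished manuscript*

## Abstract

A GPU can often multiply a matrix by a block of vectors at little more than the cost of one vector. We quantify how many iterations $B$ additional random columns save on a single symmetric linear system. A linear or quadratic program reduces to such a system when it has no inequality constraints or when its active set is known.

We work in exact arithmetic, in dimension $n$. For every spectrum, the residual of the block minimal residual method lies between two values of one deterministic quantity, with high probability and up to factors polynomial in $n$. This quantity is the residual of a scalar polynomial least-squares problem in which the leverage of every eigenvalue is capped at $1/m$. The two values use the same iteration count and $m=B\pm O((B\log n)^{3/4}+\log^3 n)$. The comparison loses no factor involving eigenvalue gaps or the condition number. The upper bound holds for all right-hand sides, and the lower bound for a random one.

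As a consequence, for tolerances below an inverse polynomial in $n$ and up to polylogarithmic factors, the batch needs as many iterations as one column needs on a random $1/B$ fraction of the eigenvalues. The lower bound extends to adaptive algorithms that introduce at most $B$ new directions in total. Unrestricted batched algorithms gain at most quadratically, up to polylogarithmic factors.

## 1 Introduction

We consider the linear system

$$
Hx=b, \tag{LS}
$$

where $x\in\mathbf R^n$ is the unknown, $n\ge2$, the matrix $H$ is symmetric and invertible, and $\|b\|=1$. We write $\Lambda=(\lambda_1,\dots,\lambda_n)$ for the eigenvalues of $H$, with multiplicity, and $\kappa=\max_i|\lambda_i|/\min_i|\lambda_i|$. A consistent singular system reduces to this case by restriction to the range of $H$.

The optimality conditions of an equality-constrained linear program (LP) or quadratic program (QP) have this form. So do those of a general LP or QP once its active constraints are fixed. The standard lower bounds for first-order LP and QP solvers are proved on such instances [1, 2].

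Baicev, Park, McInerney, and Stellato [2] report that, on small and medium instances, a GPU iteration with 16 columns costs little more than an iteration with one. They use the spare columns for *algorithm hedging*: each column runs a different variant of the solver, and the first to converge ends the run. Their work raises the question of how much a batch can save on a single instance. Even for (LS), three lines of work leave this question open.

**Hedging.** On an unconstrained QP with scalar step sizes, all variants started at a common point remain in one Krylov space. Relaxation, Halpern averaging, restarts, and copying between columns preserve that space. No such ensemble can reach a smaller residual than the single-column minimal residual method (MINRES) in the same number of iterations.

**Block methods.** Independent random columns do enlarge the space. The classical bound for block conjugate gradients (CG) replaces the smallest eigenvalue by the $B$th smallest [16]. It is one-sided, and it does not see the rest of the spectrum. In contrast, the worst-case behavior of one column is described exactly by a polynomial approximation problem on $\Lambda$ [11].

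**Lower bounds.** The bounds of [9, 10, 19] construct a hard spectrum with a given condition number. They do not say what a batch saves on the spectrum at hand.

In this paper, we identify a scalar approximation problem that governs a random block on every spectrum. Our contributions are as follows.

- *A two-sided convergence law.* We define the *capped residual* $E_t(m)$, which depends only on $\Lambda$. After $t$ iterations with $B$ Gaussian columns, the residual for a random right-hand side lies between $E_t(m_+)/\mathrm{poly}(n)$ and $3\sqrt B\,E_t(m_-)$ with high probability. The upper bound holds for all right-hand sides. Both $m_-$ and $m_+$ equal $(1+o(1))B$ when $B\gg\log^3n$ (Theorem 3.1).

- *The thinning law.* At sufficiently small tolerances and up to polylogarithmic factors, $B$ columns are equivalent to keeping each eigenvalue with probability $1/B$ (Theorem 4.2). For example, the speedup is $B^{1/a}$, up to these factors, on a model spectrum that follows the Weyl law in dimension $a$.

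- *Limits of adaptivity.* The same lower bound holds for every adaptive randomized algorithm that leaves the span of its known vectors at most $B$ times. Without this restriction, we prove a lower bound that is weaker by a square root (Theorem 5.1).

We count products of $H$ with a block of vectors, in exact arithmetic. We do not analyze active-set identification, rounding errors, or the cost of combining columns.

### 1.1 Related work

**Blocks for a single system.** Block CG is due to O'Leary [16]. Its use with auxiliary columns for one right-hand side appears in [15], and in a related form in enlarged Krylov methods [12]. Xu and Regev [21] apply it on GPUs. The closest analysis is that of Chen, Huber, Lin, and Zaid [7], who obtain upper bounds by comparing a Gaussian block with Nyström preconditioning. We propose no new iteration. Our contribution is a matching pair of bounds for an existing one.

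**Small blocks and gaps.** For low-rank approximation, small blocks can reproduce the guarantees of larger ones, with a logarithmic dependence on spectral gaps [6, 14]. Our bounds apply unchanged to repeated and nearly repeated eigenvalues.

**Superlinear convergence and leverage.** Beckermann and Kuijlaars [4] describe single-column CG asymptotically through a constrained equilibrium problem. The cap on leverage plays the role of their constraint for a finite spectrum and a block. The capped weights themselves are the coherence-reducing reweighting of Cohen et al. [8], who introduced them to study uniform row sampling. Our main probabilistic tool is a singular value bound of Bandeira, Boedihardjo, and van Handel [3].

**Oracle complexity.** Braverman et al. [5] prove lower bounds for Wishart matrices. Chewi et al. [9] reduce adaptive algorithms to block Krylov methods, an idea that we use in Section 5. Worst-case bounds for randomized linear solvers appear in [10, 19].

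**Outline.** Section 2 defines the batched iteration and the capped residual. Section 3 proves the convergence law. Section 4 derives the thinning law and gives examples. Section 5 treats adaptive algorithms, and Section 6 concludes.

## 2 Batched iteration and capped residual

### 2.1 Batched iteration

Let $G=[g_1\ \cdots\ g_B]\in\mathbf R^{n\times B}$ have independent standard Gaussian entries. Define

$$
\mathcal K_t(b,G)=\operatorname{span}\{H^kb,\ H^kg_j\mid 0\le k<t,\ 1\le j\le B\},
\qquad
\operatorname{res}_t(b,G)=\min_{x\in\mathcal K_t(b,G)}\|b-Hx\|.
$$

Block MINRES attains this residual with $t$ products of $H$ with a block of $B+1$ columns. If $H\succ0$, the residual of block CG is larger by a factor of at most $\sqrt\kappa$.

Let $\mathcal Q_t$ be the $t$-dimensional space of real polynomials $q$ of degree at most $t$ with $q(0)=0$. Then

$$
\operatorname{res}_t(b,G)=\min_{p\in1+\mathcal Q_t,\ q_j\in\mathcal Q_t}
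\Big\|p(H)b-\sum_{j=1}^Bq_j(H)g_j\Big\|. \tag{1}
$$

The Gaussian distribution is rotation invariant, so we take $H=\operatorname{diag}(\Lambda)$ until Section 5.

### 2.2 Capped residual

For weights $w\in[0,1]^n$, write $\|p\|_w^2=\sum_iw_ip(\lambda_i)^2$.

**Definition 2.1.** Let $t\ge1$ be an integer and let $m\ge1$ be real. The weights $w\in[0,1]^n$ are *flat* if

$$
m\,w_iq(\lambda_i)^2\le\|q\|_w^2\qquad\text{for all } i \text{ and all } q\in\mathcal Q_t.
$$

The *capped residual* is

$$
E_t(m)=\max_{w\text{ flat}}\ \min_{p\in1+\mathcal Q_t}\|p\|_w.
$$

Flatness says that no eigenvalue has leverage above $1/m$ in the weighted least-squares problem. For $m=1$, the weights $w=\mathbf 1$ are flat, and $E_t(1)$ is the MINRES residual for the all-ones right-hand side. As $m$ grows, eigenvalues that a polynomial can isolate lose weight, while densely packed eigenvalues keep theirs.

To handle degenerate weights, we regularize. Let $|q|$ be the Euclidean norm of the coefficients of $q$. For $\tau\ge0$, call $w\in[0,1]^n$ *$\tau$-flat* if

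$$
m\,w_iq(\lambda_i)^2\le\|q\|_w^2+\tau|q|^2\qquad\text{for all } i\text{ and all }q\in\mathcal Q_t.
$$

Whenever the right-hand side is a positive definite form on $\mathcal Q_t$, choose an orthonormal basis $f_1,\dots,f_t$ for it, and set

$$
\phi_i=\sqrt{w_i}\,\big(f_1(\lambda_i),\dots,f_t(\lambda_i)\big)\in\mathbf R^t.
$$

For $q=\sum_kx_kf_k$, we have $\sqrt{w_i}\,q(\lambda_i)=\phi_i^Tx$. Hence $\tau$-flat weights satisfy

$$
\sum_i\phi_i\phi_i^T\preceq I,\qquad \|\phi_i\|^2\le1/m. \tag{2}
$$

**Lemma 2.2 (Largest flat weights, cf. [8]).** For every $\tau\ge0$, there is an entrywise largest $\tau$-flat vector $w^\tau$. The following hold.

(a) If $\tau>0$ and $w^\tau_i<1$, then $\|\phi_i\|^2=1/m$. In particular, $w_i^\tau>0$.

(b) As $\tau\downarrow0$, the number $\min_{p\in1+\mathcal Q_t}\|p\|_{w^\tau}$ decreases to $E_t(m)$.

(c) If $E_t(m)>0$, then $\|\cdot\|_{w^0}$ is a norm on $\mathcal Q_t$, the corresponding vectors satisfy $\sum_i\phi_i\phi_i^T=I$, and $mt\le n$.

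*Proof.* The $\tau$-flat vectors form a compact set that contains $0$. This set is closed under entrywise maxima, because increasing the other weights only relaxes constraint $i$. A maximizer of $\sum_iw_i$ is therefore its largest element. In particular, $w^0$ attains the maximum in Definition 2.1.

For (a), suppose that $w^\tau_i<1$ and $\|\phi_i\|^2<1/m$. A small increase of $w_i^\tau$ then preserves constraint $i$ and relaxes all the others. This contradicts maximality.

For (b), the vectors $w^\tau$ decrease as $\tau\downarrow0$, and they dominate $w^0$. Their limit is flat, so it equals $w^0$. The stated minimum is at least $E_t(m)$, and evaluating it at a minimizer for $w^0$ gives the limit.

For (c), the support of $w^0$ contains at least $t+1$ distinct eigenvalues. Otherwise some $p\in1+\mathcal Q_t$ would vanish on it. Hence $\|\cdot\|_{w^0}$ is a norm on $\mathcal Q_t$. Orthonormality gives the identity, and its trace gives $t\le n/m$. ∎

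For $\tau>0$, the weights can be computed from $\Lambda$ by convex optimization. With $v_i=(\lambda_i,\dots,\lambda_i^t)$, part (a) and (2) are the optimality conditions for minimizing

$$
\log\det\Big(\tau I+\sum_ie^{s_i}v_iv_i^T\Big)-\frac1m\sum_is_i
$$

over $s\le0$, where $w_i=e^{s_i}$.

## 3 Convergence analysis

**Theorem 3.1 (Two-sided convergence law).** There is a universal constant $C$ with the following property. Let $1\le B\le n$ and $\delta\in(0,1/2)$. Set $L=\log(n/\delta)$ and

$$
m_-=\max\{1,\ B-C(BL)^{3/4}\},\qquad m_+=B+C(BL)^{3/4}+CL^3.
$$

(a) With probability at least $1-\delta$, for all $t\ge1$ and all unit vectors $b$,

$$
\operatorname{res}_t(b,G)\le3\sqrt B\,E_t(m_-).
$$

(b) Let $b$ be uniform on the unit sphere and independent of $G$. With probability at least $1-\delta$, for all $t\ge1$,

$$
\operatorname{res}_t(b,G)\ge\frac{\delta^2}{128\,n^4}\,E_t(m_+).
$$

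Part (b) bounds every vector of $\mathcal K_t(b,G)$. It therefore covers any rule for combining the columns, even one that knows $H$.

Both parts follow from the singular values of one Gaussian matrix. When $B$ exceeds $m$, the random columns can cancel the residual on every downweighted eigenvalue. When $m$ exceeds $B$, the columns cannot cancel one another.

### 3.1 A Gaussian matrix

We use the following result, which combines the norm bound and the smallest singular value bound of [3, Sections 2 and 3].

**Lemma 3.2 (Bandeira, Boedihardjo, and van Handel).** Let $Y$ be a centered real Gaussian matrix with at most $N$ rows and columns, where $N\ge2$. Suppose that the covariance matrix of its entries has norm at most $1$, and that

$$
aI\preceq\mathbf E\,Y^TY\preceq\bar aI,\qquad \mathbf E\,YY^T\preceq a'I.
$$

Let $M\ge\max\{\bar a,a'\}$ and $u\ge0$. With probability at least $1-2e^{-u^2}$, every unit vector $x$ satisfies

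$$
\sqrt a-\sqrt{a'}-\Delta\le\|Yx\|\le\sqrt{\bar a}+\sqrt{a'}+\Delta,
$$

where $\Delta=C'\big(M^{1/4}(\log N)^{3/4}+u\big)$ and $C'$ is universal.

We always take $N=n^2$, $u=2\sqrt L$, and $M\ge1$. The failure probability is then at most $2(\delta/n)^4$, and there is a universal $C_0$ such that

$$
\Delta+1\le C_0M^{1/4}L^{3/4}. \tag{3}
$$

Let $\gamma_1,\dots,\gamma_n\in\mathbf R^r$ be independent standard Gaussian vectors. Given vectors $\phi_i$ that satisfy (2), let $Y\in\mathbf R^{n\times rt}$ have rows $\sqrt m\,(\gamma_i\otimes\phi_i)^T$. Then

$$
\mathbf E\,YY^T=rm\operatorname{diag}(\|\phi_i\|^2),\qquad
\mathbf E\,Y^TY=m\,I_r\otimes\sum_i\phi_i\phi_i^T. \tag{4}
$$

The coefficient of $\gamma_{ij}$ in $Y$ is the matrix $\sqrt m\,e_i(e_j\otimes\phi_i)^T$. These matrices are orthogonal and have Frobenius norm at most $1$. Hence $Y$, its row submatrices, and their transposes satisfy the covariance condition of Lemma 3.2.

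A vector $x\in\mathbf R^{rt}$ encodes the $r$ polynomials $q_j=\sqrt m\sum_kx_{jk}f_k\in\mathcal Q_t$, and

$$
(Yx)_i=\sqrt{w_i}\sum_jq_j(\lambda_i)\gamma_{ij}. \tag{5}
$$

### 3.2 Upper bound

*Proof of Theorem 3.1(a).* If $m_-=1$, take $q_j=0$ in (1) and use $|b_i|\le1$. If $t\ge n$, the residual is zero. We therefore assume that $m=m_->1$ and $t<n$. For $C\ge2C_0$,

$$
\sqrt B-\sqrt m\ge\frac{B-m}{2\sqrt B}\ge C_0B^{1/4}L^{3/4}. \tag{6}
$$

Fix $\tau>0$, let $w=w^\tau$, and let $S=\{i\mid w_i<1\}$. Form $Y$ from the rows of $G$, and let $Y_S$ consist of its rows in $S$. Lemma 2.2(a) and (4) give

$$
\mathbf E\,Y_SY_S^T=BI,\qquad \mathbf E\,Y_S^TY_S\preceq mI.
$$

Apply Lemma 3.2 with $M=B$ to $Y_S^T$ and to $Y$. By (3) and (6), with probability at least $1-4(\delta/n)^4$,

$$
Y_SY_S^T\succeq I,\qquad \|Y\|\le2\sqrt B.
$$

This event does not involve $b$.

On this event, let $p\in1+\mathcal Q_t$ minimize $\|p\|_w$. For a unit vector $b$, set $y_i=\sqrt{w_i}\,p(\lambda_i)b_i$, so that $\|y\|\le\|p\|_w$. There is a vector $x$ with $Y_Sx=y_S$ and $\|x\|\le\|y\|$. If $S$ is empty, we take $x=0$.

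Use $p$ and the polynomials encoded by $x$ in (1). By (5), entry $i$ of the residual is $(y-Yx)_i/\sqrt{w_i}$. It vanishes for $i\in S$, and $w_i=1$ for $i\notin S$. Hence

$$
\operatorname{res}_t(b,G)\le\|y\|+\|Y\|\,\|x\|\le3\sqrt B\,\|p\|_w.
$$

We have shown that the event

$$
\sup_{\|b\|=1}\operatorname{res}_t(b,G)>3\sqrt B\min_{p\in1+\mathcal Q_t}\|p\|_{w^\tau}
$$

has probability at most $4(\delta/n)^4$ for each $\tau>0$. By Lemma 2.2(b), these events increase as $\tau\downarrow0$ to the event that (a) fails at $t$. A union bound over $t<n$ completes the proof. ∎

### 3.3 Lower bound

*Proof of Theorem 3.1(b).* Let $m=m_+$. We only need the values of $t$ with $E_t(m)>0$. For these, Lemma 2.2(c) gives $t\le n$ and $B+1\le m\le n$.

Write $b=g_0/\|g_0\|$ with $g_0$ standard Gaussian, and let $\gamma_i\in\mathbf R^{B+1}$ be row $i$ of $[g_0\ G]$. Let $w=w^0$, and form $Y$ from these rows. The subscript $-i$ denotes deletion of row $i$. The proof has three steps.

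*Step 1: deleting a row preserves injectivity.* By (4) and Lemma 2.2(c),

$$
(m-1)I\preceq\mathbf E\,Y_{-i}^TY_{-i}\preceq mI,\qquad
\mathbf E\,Y_{-i}Y_{-i}^T\preceq(B+1)I.
$$

Set $h=m-B$. The definition of $m_+$ gives $h\ge C$ and

$$
(mL)^{3/4}\le(BL)^{3/4}+(hL)^{3/4}\le(C^{-1}+C^{-1/4})h.
$$

For a large enough universal $C$, it follows that

$$
\sqrt{m-1}-\sqrt{B+1}\ge\frac{h-2}{2\sqrt m}\ge C_0m^{1/4}L^{3/4}.
$$

Apply Lemma 3.2 with $M=m$ and take a union bound over $i$ and $t$. Except with probability $2\delta^4/n^2$,

$$
\|Y_{-i}x\|\ge\|x\|\qquad\text{for all }x,\ i,\ t. \tag{7}
$$

*Step 2: leave one row out.* Call a tuple $\mathbf p=(p_0,\dots,p_B)$ *feasible* if $p_0\in1+\mathcal Q_t$ and $p_j\in\mathcal Q_t$ for $j\ge1$. Set

$$
z_i(\mathbf p)=\sqrt{w_i}\,\mathbf p(\lambda_i)^T\gamma_i,\qquad
\omega=\|g_0\|\operatorname{res}_t(b,G).
$$

By (1) and $w\le\mathbf 1$, some feasible $\mathbf p$ satisfies $\|z(\mathbf p)\|\le\omega$.

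Let $\mathbf p^{(i)}$ minimize $\|z_{-i}(\cdot)\|$ over feasible tuples, with ties resolved by the smallest coefficient norm. This tuple is independent of $\gamma_i$. Let $x$ encode $\mathbf p^{(i)}-\mathbf p$ as in (5). Orthogonality of the least-squares residual gives

$$
\|z_{-i}(\mathbf p)\|^2=\|z_{-i}(\mathbf p^{(i)})\|^2+\|Y_{-i}x\|^2.
$$

On the event (7), we conclude that $\|x\|\le\omega$. Therefore

$$
\sqrt{w_i}\,\|\mathbf p^{(i)}(\lambda_i)-\mathbf p(\lambda_i)\|\le\sqrt m\,\|\phi_i\|\,\|x\|\le\omega,
\qquad
|z_i(\mathbf p^{(i)})|\le\omega(1+\|\gamma_i\|). \tag{8}
$$

*Step 3: anticoncentration.* Given the other rows, $z_i(\mathbf p^{(i)})$ is a centered Gaussian variable with standard deviation $\sqrt{w_i}\,\|\mathbf p^{(i)}(\lambda_i)\|$. Let $\eta=\delta/(8n^2)$. A standard Gaussian variable has magnitude below $\eta$ with probability at most $\eta$. Hence, except with probability $\delta/8$,

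$$
\sqrt{w_i}\,\|\mathbf p^{(i)}(\lambda_i)\|\le|z_i(\mathbf p^{(i)})|/\eta\qquad\text{for all }i,\ t.
$$

Together with (8), this gives

$$
\sqrt{w_i}\,|p_0(\lambda_i)|\le\omega(2+\|\gamma_i\|)/\eta.
$$

Let $F=n\sqrt{8/\delta}$. By Markov's inequality, $\|[g_0\ G]\|_{\mathrm F}\le F$ except with probability $\delta/8$. Since $2\sqrt n\le F$, summing the squares over $i$ yields

$$
E_t(m)\le\|p_0\|_w\le\frac{2F\omega}{\eta}\le\frac{2F^2}{\eta}\operatorname{res}_t(b,G)
=\frac{128\,n^4}{\delta^2}\operatorname{res}_t(b,G).
$$

The three failure probabilities sum to less than $\delta$. ∎

## 4 The thinning law

We now express the iteration count of the batch through that of one column. For $\theta\in(0,1]$, let $\Gamma_\theta$ contain each index $i$ independently with probability $\theta$. Define

$$
e_t(\Gamma)=\min_{p\in1+\mathcal Q_t}\max_{i\in\Gamma}|p(\lambda_i)|,\qquad e_t(\emptyset)=0.
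$$

Let $D(\theta)$ be the smallest $t\ge1$ such that $e_t(\Gamma_\theta)\le1/2$ with probability at least $1/2$. This is the median degree that halves the residual on the thinned spectrum.

Let $T_B(\varepsilon)$ be the smallest $t\ge1$ such that $\operatorname{res}_t(b,G)\le\varepsilon$ with probability at least $1/2$, for a uniform $b$. From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

### 4.1 Capping and thinning

We use two published results. The first is the matrix Chernoff inequality [20]. Let $X$ be a sum of independent positive semidefinite $t\times t$ matrices, each of norm at most $1$.

- If $\mathbf EX\succeq\mu I$, then $\lambda_{\min}(X)\ge\mu/2$ except with probability $te^{-\mu/8}$.
- If $\mathbf EX\preceq\mu I$ and $h\ge6\mu$, then $\lambda_{\max}(X)\le h$ except with probability $t2^{-h}$.

The second is the restricted invertibility theorem of Bourgain and Tzafriri, in the form of Spielman and Srivastava [17, 18]. If $N$ unit vectors satisfy $\sum_i\psi_i\psi_i^T\preceq hI$, then $\lfloor N/(4h)\rfloor$ of them have a Gram matrix that dominates $I/4$.

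**Proposition 4.1.** Let $m\ge1$ and $\theta\in(0,1]$.

(a) If $\theta m\ge8\log(4n)$, then $E_{jD(\theta)+1}(m)\le2\kappa n\,2^{-j}$ for every integer $j\ge1$.

(b) If $(1+2\sqrt m)E_t(m)<1/2$, then $D(\theta)=O\big((\theta m+\log n)\,t\log n\big)$.

*Proof.* For (a), let $t=jD(\theta)+1$, assume that $E_t(m)>0$, and take $w=w^0$. By Lemma 2.2(c) and the Chernoff inequality for the matrices $m\phi_i\phi_i^T$, with probability at least $3/4$,

$$
\sum_{i\in\Gamma_\theta}w_iq(\lambda_i)^2\ge\frac\theta2\|q\|_w^2\qquad\text{for all }q\in\mathcal Q_t.
$$

Some realization satisfies both this inequality and $e_{D(\theta)}(\Gamma_\theta)\le1/2$. Let $p$ be the $j$th power of the corresponding minimizer, and take $q(z)=zp(z)$. This gives

$$
E_t(m)\le\|p\|_w\le\kappa\sqrt{2n/\theta}\;2^{-j}.
$$

The claim follows from $1/\theta\le m\le n$.

For (b), we may assume that $t\le n$, since $D(\theta)\le n$. By Lemma 2.2(b), there are $\tau>0$ and $p\in1+\mathcal Q_t$ such that $w=w^\tau$ satisfies

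$$
(1+2\sqrt m)\|p\|_w\le1/2.
$$

Let $S=\{i\mid w_i<1\}$. The vectors $\psi_i=\sqrt m\,\phi_i$ have unit norm for $i\in S$. Set $h=\max\{6\theta m,\log_2(4n)\}$. With probability at least $3/4$,

$$
\sum_{i\in S\cap\Gamma_\theta}\psi_i\psi_i^T\preceq hI.
$$

On this event, we repeatedly remove a group of vectors whose Gram matrix dominates $I/4$. When $N$ vectors remain, we can remove at least $\max\{1,\lfloor N/(4h)\rfloor\}\ge N/(8h)$ of them. This partitions $S\cap\Gamma_\theta$ into groups $S_1,\dots,S_s$ with $s=O(h\log n)$. If the set is empty, we use one empty group.

For each group $S_k$, the equations $\phi_i^Tx=\sqrt{w_i}\,p(\lambda_i)$, $i\in S_k$, have a solution with $\|x\|\le2\sqrt m\,\|p\|_w$. The polynomial $p_k=p-\sum_lx_lf_l$ lies in $1+\mathcal Q_t$, vanishes at $\lambda_i$ for $i\in S_k$, and satisfies $\|p_k\|_w\le1/2$. In particular, $|p_k(\lambda_i)|\le1/2$ for $i\notin S$.

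The product $p_1\cdots p_s$ has degree at most $st$ and equals $1$ at the origin. It vanishes on the sampled eigenvalues in $S$, and has magnitude at most $1/2$ on the other sampled eigenvalues. Hence $D(\theta)\le st$. ∎

### 4.2 Iteration complexity

**Theorem 4.2 (Thinning law).** Let $1\le B\le n$ and $0<\varepsilon\le10^{-4}n^{-5}$, and set $\ell=\log(n\kappa/\varepsilon)$. Then

$$
T_B(\varepsilon)=\Omega\big(D(1/B)/\log^4n\big)
\qquad\text{and}\qquad
T_B(\varepsilon)=O\big(\ell^7D(1/B)\big).
$$

With probability at least $3/4$, the upper bound on the iteration count holds for all unit vectors $b$ simultaneously.

*Proof.* We use Theorem 3.1 with $\delta=1/4$, so that $L=\log(4n)$.

For the lower bound, let $t=T_B(\varepsilon)$. The event of Theorem 3.1(b) intersects the event $\operatorname{res}_t(b,G)\le\varepsilon$. Hence $E_t(m_+)\le2048\,n^4\varepsilon$. If $m_+\le n$, the bound on $\varepsilon$ gives

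$$
(1+2\sqrt{m_+})E_t(m_+)<1/2. \tag{9}
$$

If $m_+>n$, then $E_t(m_+)=0$ by Lemma 2.2(c), and (9) holds as well. Since $m_+=O(B+\log^3n)$, Proposition 4.1(b) with $\theta=1/B$ gives $D(1/B)=O(t\log^4n)$.

For the upper bound, we first compare two thinning rates $\theta'\le\theta$. Take $m=8L/\theta'$. By Proposition 4.1(a), the hypothesis of Proposition 4.1(b) holds at some $t=O(\ell D(\theta'))$. Here we again use that $E_t(m)=0$ if $m>n$. Therefore

$$
D(\theta)=O\big((\theta/\theta')\,\ell^3D(\theta')\big). \tag{10}
$$

Suppose that $B\ge C_1L^3$ for a large universal $C_1$. Then $m_-\ge B/2\ge8L$. Let $\theta=8L/m_-$, so that $1/B\le\theta\le16L/B$. By Theorem 3.1(a) and Proposition 4.1(a), $O(\ell D(\theta))$ iterations reach the tolerance $\varepsilon$. By (10), this is $O(\ell^5D(1/B))$.

If $B<C_1L^3$, we ignore the random columns. Then $O(\ell D(1))$ iterations suffice, and (10) bounds this number by $O(B\ell^4D(1/B))=O(\ell^7D(1/B))$. ∎

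Taking $\theta=1$ after (9) gives

$$
D(1)=O\big((B+\log^3n)\,T_B(\varepsilon)\log n\big).
$$

Thus the speedup from a random block is at most linear in $B$, up to logarithmic factors, with no assumption on gaps.

### 4.3 Explicit rates

In the following examples, the tolerance is as in Theorem 4.2, and a tilde hides powers of $\ell$.

**High multiplicities.** If every eigenvalue has multiplicity at least $m_+$, then $w=\mathbf 1$ is flat and $E_t(m_+)=E_t(1)$. For a random right-hand side, the batch then improves on one column by at most a polynomial factor in the residual, at every iteration.

**Outliers.** Suppose that $H\succ0$ and that all but $k$ eigenvalues lie in an interval whose endpoints have ratio $\kappa_0$. With probability at least $1/2$, thinning keeps at most $2k/B$ outliers. We multiply a Chebyshev polynomial for the interval by one factor $1-z/\lambda_i$ for each kept outlier. Each factor has magnitude at most $\kappa$ on the spectrum, so

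$$
T_B(\varepsilon)=\tilde O\big((1+k/B)\sqrt{\kappa_0}\big).
$$

**Weyl spectra.** Let $a\ge1$ and $\lambda_i=\sin^2\vartheta_i$, where $\vartheta_i=(\pi/2)(i/n)^{1/a}$. The small eigenvalues grow like $i^{2/a}$, as those of a Laplacian in dimension $a$ do. We claim that

$$
T_B(\varepsilon)=\tilde\Theta\big((n/B)^{1/a}\big).
$$

For the upper bound, with probability at least $1/2$ no index $i\le B/2$ is kept. The thinned spectrum then lies in $[(B/2n)^{2/a},1]$, and a Chebyshev polynomial gives $D(1/B)=O((n/B)^{1/a})$.

For the lower bound, let $h=\lceil B\log(4n)\rceil$. We may assume that $h\le n$, since the claim is otherwise immediate. With probability at least $3/4$, every run of $h$ consecutive indices contains a kept one. Every angle in $[0,\pi/2]$ is then within $(\pi/2)(h/n)^{1/a}$ of a kept angle.

For $p\in1+\mathcal Q_t$, the function $p(\sin^2\vartheta)$ is a trigonometric polynomial of degree at most $2t$, with maximum modulus $M\ge1$. By Bernstein's inequality, its modulus at some kept angle is at least $M(1-\pi t(h/n)^{1/a})$. Hence $D(1/B)\ge(n/h)^{1/a}/(2\pi)$.

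For unconstrained QPs with these Hessians, a hedged ensemble with scalar step sizes and a common start needs $\tilde\Omega(n^{1/a})$ iterations for a random initial residual, however many variants it runs. A random block of $B$ columns saves a factor $B^{1/a}$, up to logarithms.

## 5 Adaptive batched algorithms

We now allow an arbitrary, possibly randomized, algorithm that knows $\Lambda$ and $b$. In each of $t\ge1$ rounds, it chooses at most $B$ vectors and receives their products with $H$. It then outputs a vector $x$, which we treat as a final query.

We call a query *new* if it lies outside the span of $b$, the earlier queries, and the responses from earlier rounds. Every algorithm makes at most $tB+1$ new queries. An algorithm that draws $B$ starting vectors and afterward only forms linear combinations makes at most $B$. We write $m_+(r)$ for $m_+$ with $r$ in place of $B$.

**Theorem 5.1 (Adaptive lower bound).** Consider an algorithm that makes at most $r\ge1$ new queries.

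(a) Let $b$ be fixed, and let $H=U\operatorname{diag}(\Lambda)U^T$ with $U$ a Haar orthogonal matrix. For $\delta\in(0,1/2)$, with probability at least $1-\delta$,

$$
\|b-Hx\|\ge\frac{\delta^2}{128\,n^4}\,E_{t+1}(m_+(r)).
$$

(b) Suppose that the algorithm reaches a tolerance $\varepsilon\le10^{-4}n^{-5}$ with probability at least $1/2$ on every symmetric $H$ with spectrum $\Lambda$. Then

$$
D(1/B)=O\big((r/B+\log^3n)\,t\log n\big).
$$

In particular, $t=\Omega(D(1/B)/\log^4n)$ if $r\le B$. With no restriction on the queries, $t=\Omega(\sqrt{D(1/B)}/\log^2n)$.

*Proof.* If $r>n$, then $E_{t+1}(m_+(r))=0$ and (a) is immediate. Otherwise, we sample $U$ gradually, following the idea of [9]. We maintain the subspace $V$ spanned by the known vectors, together with the restriction of $U^T$ to $V$. Conditional on this information, $U^T$ is a uniformly random isometry from $V^\perp$ to $(U^TV)^\perp$.

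Draw independent standard Gaussian vectors $g_0,\dots,g_r$. Start with $V=\operatorname{span}\{b\}$ and $U^Tb=g_0/\|g_0\|$.

For a new query, let $v$ be its normalized component orthogonal to $V$. The vector $U^Tv$ is conditionally uniform on the unit sphere of $(U^TV)^\perp$. We generate it as the normalized projection of the next unused $g_j$ onto that subspace, and we add $v$ to $V$.

At the end of a round, the vector $\operatorname{diag}(\Lambda)U^Ty$ is determined for each query $y$. We sample its image under $U$, which is the response $Hy$, and add this response to $V$.

By induction, after round $s$ the subspace $U^TV$ lies in the span of the vectors $\operatorname{diag}(\Lambda)^kg_j$ with $k\le s$ and $0\le j\le r$. Hence $U^Tx$ lies in the space $\mathcal K_{t+1}(g_0/\|g_0\|,[g_1\ \cdots\ g_r])$ of the diagonal matrix. Theorem 3.1(b) gives (a).

For (b), the algorithm succeeds with probability at least $1/2$ on the random matrix of (a). As in the proof of Theorem 4.2, part (a) with $\delta=1/4$ implies (9) for $m_+(r)$ and $t+1$. Proposition 4.1(b) with $\theta=1/B$ and $m_+(r)=O(r+\log^3n)$ completes the proof. ∎

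## 6 Conclusion

We showed that a random block of $B$ columns acts on a symmetric linear system by capping the leverage of each eigenvalue at about $1/B$. This description holds at every iteration and for every spectrum, up to polynomial factors in the residual, and it is exact to first order in $B$ when $B\gg\log^3n$. At small tolerances and up to polylogarithmic factors, the batch keeps only a $1/B$ fraction of the eigenvalues.

Two limitations remain. First, for algorithms that introduce new directions in every round, our upper and lower bounds differ by a square, and we have not closed this gap. Second, our results apply to LPs and QPs with inequality constraints only after the active set is known. We prove nothing about the cost of identifying it.
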